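# Overshoots and Reversals of Dequantified Density Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Dequantified diffusion bridges estimate a density ratio by adding Gaussian noise of variance $\varepsilon$ to both distributions. The resulting ratio $r_\varepsilon$ is then read at clean samples. We ask what the curve $\varepsilon\mapsto r_\varepsilon(x)$ can do when nothing is assumed about the distributions: how high it can climb (**overshoot**), and how often it can switch between favoring one distribution and the other (**reversal**). Both answers are governed by $S_d=(4/3)^{d/2}$. Under the denominator distribution, $\sup_\varepsilon r_\varepsilon$ exceeds $\lambda$ with probability at most $CS_d/\lambda$, which is optimal up to the absolute constant $C$. The classical reduction to ball averages provably cannot give this bound. We also prove a jump inequality valid for every reference measure. It bounds the expected number of reversals by $Cd\log(2d)S_d$. Order $S_d$ reversals do occur at typical samples, even when the true ratio lies in $[1/4,4]$.

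## 1. Introduction

Estimates of a density ratio $r=\mathrm dq_1/\mathrm dq_0$ are used to reweight samples, test hypotheses and compute divergences. When the two distributions barely overlap, a standard remedy is to connect them by intermediate distributions (Rhodes et al., 2020; Choi et al., 2022). The D³RE method of Chen et al. (2025) adds *Gaussian dequantization* (**GD**), which convolves both endpoints with $\mathcal N(0,\varepsilon I)$. It therefore learns the ratio $r_\varepsilon$ of two smoothed densities, and uses it in place of $r$ at the original data points.

Chen et al. justify this substitution by the estimate $\|r_\varepsilon-r\|_\infty=O(\varepsilon)$ (their Proposition 3.5). It assumes smooth densities and a positive lower bound on $q_0$. No probability density on $\mathbb R^d$ has such a lower bound, as Chen et al. (2026) also observe, and GD is most needed for rough or poorly overlapping data. Without assumptions there is no uniform rate, because rescaling the data rescales $\varepsilon$. It is then natural to consider all noise levels at once:

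> *For arbitrary $q_0,q_1$ and a clean sample $x$, how high can $r_\varepsilon(x)$ climb as $\varepsilon$ varies, and how many times can it change its verdict?*

The first part is the *overshoot problem*. Domination by ball averages gives a tail bound whose constant is a kissing number (Aldaz, 2021). We determine the true order of the constant, which is $S_d=(4/3)^{d/2}\approx2^{0.2075d}$ (Theorem 3.1). The main tool is a maximum principle for Gaussian mixtures with unequal variances (Theorem 3.2).

The second part is the *reversal problem*. A sample that receives the dequantization noise sees a martingale, which reverses only $O(1)$ times on average. We show that a clean sample can see exponentially many reversals, and we identify the exponential rate (Corollary 3.6 and Theorem 4.3). Table 1 collects these results.

**Table 1.** Worst-case behavior over all pairs of distributions on $\mathbb R^d$.

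| Evaluation point | Constant in the overshoot bound | Expected reversals |
|---|---|---|
| Noisy sample (classical) | $1$ | $O(1)$ |
| Clean sample, via balls (previous) | strict kissing number, at most $2^{(0.401+o(1))d}$ | no bound known to us |
| Clean sample (this work) | $\Theta(S_d)$ | $\Omega(S_d)$ and $O(d\log(2d)\,S_d)$ |

The contributions are the following.

- We prove a maximal inequality over all noise levels, with a constant of optimal order in the dimension. It controls divergence estimates even when $\varepsilon$ is chosen separately at every test point (Corollary 3.3).
- We bound the number of jumps of $r_\varepsilon$ by the $\chi^2$-divergence, with no smoothness, support or doubling assumption (Theorem 3.5).
- We construct pairs with bounded ratio for which half of all samples see order $S_d$ reversals (Theorem 4.3).

## 2. Background

Throughout, $q_0$ and $q_1$ are arbitrary Borel probability measures on $\mathbb R^d$. The letter $C$ denotes positive absolute constants that may change from line to line. We write $\kappa=\frac12\log\frac43\approx0.144$, so that $S_d=e^{\kappa d}$.

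### 2.1 Dequantified Density Ratio Estimation

Put $G_\varepsilon(x,y)=e^{-|x-y|^2/(2\varepsilon)}$ and $G_\varepsilon\mu(x)=\int G_\varepsilon(x,y)\,\mathrm d\mu(y)$. The *dequantified density ratio* is
$$
r_\varepsilon(x)=\frac{G_\varepsilon q_1(x)}{G_\varepsilon q_0(x)}.\tag{1}
$$
It is positive and jointly continuous in $(\varepsilon,x)$, even if $q_0$ and $q_1$ are mutually singular.

Let $(q_t')_{t\in[0,1]}$ be the marginal densities of a diffusion bridge between the two dequantified endpoints. D³RE integrates a model of the time score $\partial_t\log q_t'$. With the exact time score, it returns
$$
\int_0^1\partial_t\log q_t'(x)\,\mathrm dt=\log r_\varepsilon(x).
$$
This value depends on neither the coupling nor the bridge noise. Our results therefore apply to both the diffusion bridge and the Schrödinger bridge versions of the method.

### 2.2 Likelihood Ratio Martingale

Let $X\sim q_0$ and let $W$ be an independent standard Brownian motion. As $\varepsilon$ decreases, $r_\varepsilon(X+W_\varepsilon)$ is a nonnegative martingale with mean one. By Ville's inequality, its supremum exceeds $\lambda$ with probability at most $1/\lambda$. Doob's upcrossing inequality bounds its expected number of crossings of a fixed interval, independently of $d$. At the clean sample, $r_\varepsilon(X)$ has no such martingale structure.

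## 3. Method

This section establishes clean-sample counterparts of these two martingale inequalities.

### 3.1 Overshoot Problem

Let $\bar r(x)=\sup_{\varepsilon>0}r_\varepsilon(x)$.

**Theorem 3.1 (Maximal Inequality).** *For all $d$, $q_0$, $q_1$ and $\lambda>0$,*
$$
q_0(\bar r>\lambda)\le\frac{C\,S_d}{\lambda}.\tag{2}
$$
*In every dimension, the inequality fails if $C<3/8$.*

The proof is in Appendix A.2. The tail bound cannot be replaced by a bound on the mean. If $q_0$ is standard Gaussian and $q_1=\delta_0$, the choice $\varepsilon=|x|^2$ shows that $\bar r(x)$ is at least a positive multiple of $|x|^{-d}$, so $\mathbb E_{q_0}\bar r=\infty$.

### 3.2 Maximum Principle for Gaussian Mixtures

To prove (2), we cover the set $\{\bar r>\lambda\}$ by weighted Gaussian bumps, each with its own variance. The next result controls their overlap.

**Theorem 3.2 (Maximum Principle).** *Let $\Psi=\sum_{i=1}^N\eta_iG_{\varepsilon_i}(x_i,\cdot)$, where $x_i\in\mathbb R^d$, $\varepsilon_i>0$ and $\eta_i>0$ are arbitrary. Then*
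$$
\sup_{y\in\mathbb R^d}\Psi(y)\le C\,S_d\max_{1\le l\le N}\Psi(x_l).
$$

The proof is in Appendix A.1. The bound involves neither the number of components nor the spread of their variances. To avoid losing a power of $d$, we use one positive definite polynomial that lies below the interaction kernel on an entire dyadic shell around $y$.

### 3.3 Divergence Estimation with Adaptive Dequantization

Because (2) holds for all noise levels simultaneously, $\varepsilon$ may depend on the test point.

**Corollary 3.3 (Plug-in Divergence).** *Let $\varepsilon(\cdot)$ be any positive measurable function. Put $\widehat D=\mathbb E_{x\sim q_1}\log r_{\varepsilon(x)}(x)$ and $D=\mathrm{KL}(q_1\|q_0)$. Then*
$$
-\kappa d-C\le\widehat D\le D+\kappa d+2\log(2+D)+C.
$$

The proof is in Appendix A.3. The coefficient $\kappa$ is optimal on both sides (Proposition 4.2).

### 3.4 Reversal Problem

**Definition 3.4 (Jumps and Reversals).** The *jump count* $N_\lambda(x)$ is the supremum of all $N$ for which there are levels $0<\varepsilon_0<\dots<\varepsilon_N$ with
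$$
|r_{\varepsilon_i}(x)-r_{\varepsilon_{i-1}}(x)|>\lambda\qquad(1\le i\le N).
$$
The *reversal count* $\mathrm{Rev}(x)$ is defined in the same way, requiring instead that in each consecutive pair one value is above $2$ and the other is below $1/2$.

**Theorem 3.5 (Jump Inequality).** *If $\chi^2(q_1\|q_0)=\mathrm{Var}_{q_0}(r)$ is finite, then for every $\lambda>0$,*
$$
\lambda^2\,\mathbb E_{q_0}N_\lambda\le C\,d\log(2d)\,S_d\;\chi^2(q_1\|q_0).\tag{3}
$$

**Corollary 3.6 (Reversal Bound).** *For all $q_0,q_1$, including mutually singular pairs,*
$$
\mathbb E_{q_0}\mathrm{Rev}+\mathbb E_{q_1}\mathrm{Rev}\le C\,d\log(2d)\,S_d.
$$

The proofs are in Appendices A.4 and A.5. Theorem 3.5 is a distribution-free substitute for a convergence rate. It leaves open at which noise levels the ratio moves, but limits how often it does.

## 4. Examples

We test the bounds on exact constructions. The proofs are in Appendices A.6–A.8.

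### 4.1 Density Ratio Estimation

Let $\sigma$ be the uniform distribution on the centered sphere of radius $R$, where $R^2=\frac23\max(d-3,0)$.

**Proposition 4.1.** *For $|x|=R$, we have $G_1\sigma(x)\le\frac{8}{3S_d}\,G_1(x,0)$.*

For $q_0=\sigma$ and $q_1=\delta_0$, this gives $r_1\ge\frac38S_d$ at every sample of $q_0$. A point on the sphere gives far more kernel weight to the center than to the sphere itself.

### 4.2 Divergence Estimation

**Proposition 4.2.** *Take $\varepsilon(\cdot)\equiv1$ in Corollary 3.3. There are pairs with $\widehat D\le-\kappa d+\log\frac83$. There are also pairs with $D\to0$ and $\widehat D\ge\kappa d-2\log d-C$ as $d\to\infty$.*

Smoothing never increases the KL divergence. Yet the smoothed ratio, read at clean samples, can report a divergence linear in $d$ between two almost identical distributions.

### 4.3 Repeated Reversals

Nesting the spherical example at many scales gives the following result.

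**Theorem 4.3 (Exponentially Many Reversals).** *In every dimension there are finitely supported $q_0,q_1$ with $\frac14\le r\le4$ such that, on a set of probability at least $\frac12$ under each of them,*
$$
r(x)=1\qquad\text{and}\qquad\mathrm{Rev}(x)\ge S_d/20-3.
$$

Hence Theorem 3.5 and Corollary 3.6 are optimal up to a factor of order $d\log(2d)$.

### 4.4 Analysis and Discussion

**Smooth densities.** Convolving both distributions with $\mathcal N(0,\tau I)$ gives smooth positive densities, preserves bounds on $r$, and replaces $r_\varepsilon$ by $r_{\varepsilon+\tau}$. By continuity, the overshoots and reversals above persist as $\tau\to0$, with arbitrarily small losses.

**Low-dimensional data.** If $q_0$ lies in an affine subspace of dimension $m$, then (2) holds with $S_m$. Indeed, projecting $q_1$ onto that subspace can only increase the numerator of (1) there.

**Scope.** These are worst-case statements about the population target, and they do not include the error of a learned time score. The absolute constants in our proofs are large and have not been optimized.

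## 5. Related Works

**Density Ratio Estimation.** Rhodes et al. (2020) split the ratio into a telescoping product, and Choi et al. (2022) passed to continuous time. Chen et al. (2025) introduced the dequantified bridges that prompted our question. Smoothing both distributions also underlies the spread divergence of Zhang et al. (2020), which is evaluated on noisy samples. The ratio (1) is the population form of a kernel regression estimate. Distribution-free consistency of such estimates is classical (Greblicki et al., 1984; Devroye & Krzyżak, 1989), and the cube argument in Lemma A.3 comes from that literature.

**Maximal Inequalities.** A Gaussian is a mixture of indicators of balls, so $\bar r$ is dominated by the centered Hardy–Littlewood maximal function of $q_1$ with respect to $q_0$. The closest earlier work is Aldaz (2021), who identifies the best measure-independent constant for that operator with the strict kissing number. It is at most $2^{(0.401+o(1))d}$ (Kabatiansky & Levenshtein, 1978) and at least of order $d^{3/2}S_d$ (Jenssen et al., 2018). No improvement of kissing number bounds can therefore yield (2) by this route. Criado & Sjögren (2014) study ball averages with respect to the Gaussian measure, whereas here the kernel is Gaussian and the measure is arbitrary.

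**Potential Theory and Spherical Codes.** Maximum principles with a dimensional constant for one radial kernel go back to Ugaheri (1950). Positive definite minorants are the basis of linear programming bounds for energy (Yudin, 1993; Cohn & Kumar, 2007). We also use the moment inequality of Sidelnikov (1974), and we separate distant scales in the spirit of Stein & Strömberg (1983). Proposition 4.1 is a Gaussian version of the classical estimate for the $60^\circ$ spherical cap (Shannon, 1959).

**Jump Inequalities.** These originate with martingales (Lépingle, 1976; Pisier & Xu, 1988). Comparing averages with a martingale, and treating long and short jumps separately, is the method of Jones et al. (1998, 2008) in translation-invariant settings. We follow that outline, and our final stopping-time decomposition is the one of Pisier and Xu. To handle arbitrary measures, we use the Brownian martingale of Section 2.2 and the unimodality of the normalized kernel in $\varepsilon$.

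## 6. Conclusions

At clean samples, the dequantified density ratio satisfies martingale-type maximal and jump inequalities for every reference distribution. The optimal constant in the maximal inequality has order $(4/3)^{d/2}$. The worst-case expected number of reversals has the same exponential rate, already for bounded ratios. We have not determined whether the factor $d\log(2d)$ in (3) can be removed, or what the best absolute constant in (2) is.

## A. Proofs

Throughout, $U$ is uniform on the unit sphere of $\mathbb R^d$, and $U_1$ is its first coordinate.

### A.1 Proof of Theorem 3.2

**Lemma A.1.** *Let $\theta_i$ be finitely many unit vectors and let $w_i\ge0$. For every integer $j\ge0$, the sum $\sum_{i,l}w_iw_l(2\theta_i\cdot\theta_l)^j$ is nonnegative. For even $j$ it is at least $b_j(\sum_iw_i)^2$, where*
$$
b_j:=2^j\,\mathbb EU_1^j\ \ge\ \frac1{CS_d}\exp\Big(\tfrac18\big(\sqrt{3j}-\sqrt d\big)^2\Big).
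$$

*Proof.* The sum equals $2^j\|\sum_iw_i\theta_i^{\otimes j}\|^2$. The tensor $Q=\mathbb EU^{\otimes j}$ satisfies $\langle\theta^{\otimes j},Q\rangle=\|Q\|^2=\mathbb EU_1^j$ for every unit vector $\theta$. Cauchy–Schwarz against $Q$ gives the lower bound $b_j(\sum_iw_i)^2$.

Put $p=j/(j+d)$. By Stirling's formula, $\Gamma(t)$ is within absolute constant factors of $t^{t-1/2}e^{-t}$ for $t\ge\frac12$. Hence
$$
\mathbb EU_1^j=\frac{\Gamma(\frac{j+1}2)\Gamma(\frac d2)}{\sqrt\pi\,\Gamma(\frac{j+d}2)}\ge C^{-1}p^{j/2}(1-p)^{d/2}.
$$
Thus $S_db_j\ge C^{-1}\exp\big(\frac{j+d}2\,\mathrm{kl}(p\|\frac14)\big)$, where $\mathrm{kl}$ is the binary relative entropy. Comparing relative entropy with Hellinger distance, and then projecting on the unit vector $(\frac{\sqrt3}2,-\frac12)$, gives
$$
\mathrm{kl}(p\|\tfrac14)\ge\big|(\sqrt p,\sqrt{1-p})-(\tfrac12,\tfrac{\sqrt3}2)\big|^2\ge\frac{(\sqrt{3j}-\sqrt d)^2}{4(j+d)}.\qquad\square
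$$

**Lemma A.2.** *Let $n\ge1$ be odd, $m=n^2$, and $P_n(c)=(2c+1/m)^m$. If $(n-1)^2\le a\le(n+1)^2$, $\rho\in[\frac12,1]$ and $c\in[-1,1]$, then*
$$
P_n(c)\le C\exp\big(a(2\rho c-\rho^2)\big).
$$

*Proof.* Put $t=2c+1/m\le3$. Since $m$ is odd, we may assume $t>0$. Let $h=\min(t-1,\ t/2-1/4)$. We claim that $\log t\le h-h^2/30$.

- If $t\le\frac32$, then $h=t-1\le\frac12$ and $\log(1+h)\le h-h^2/2+h^3/3\le h-h^2/3$.
- If $\frac32\le t\le3$, then $0<h=t/2-1/4\le\frac54$ and $h-\log t\ge\frac34-\log2>\frac{25}{480}\ge h^2/30$.

By concavity in $\rho$, we have $2\rho c-\rho^2\ge\min(2c-1,\ c-\frac14)\ge h-1/m$. Therefore
$$
\log P_n(c)-a(2\rho c-\rho^2)\le(m-a)h-\frac{mh^2}{30}+\frac am\le\frac{15(m-a)^2}{2m}+\frac am.
$$
The right side is bounded by an absolute constant, because $|m-a|\le3n$ and $a\le4m$. $\square$

*Proof of Theorem 3.2.* Normalize so that $\Psi(x_l)\le1$ for all $l$. By translation, it suffices to bound $\Psi(0)$, and we may assume that no $x_l$ is zero. Put
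$$
w_i=\eta_iG_{\varepsilon_i}(x_i,0),\qquad a_i=\frac{|x_i|^2}{2\varepsilon_i},\qquad\rho_{il}=\frac{|x_l|}{|x_i|},\qquad c_{il}=\frac{x_i\cdot x_l}{|x_i||x_l|}.
$$
Then $\Psi(0)=\sum_iw_i$, and the hypothesis reads
$$
\sum_iw_i\exp\big(a_i(2\rho_{il}c_{il}-\rho_{il}^2)\big)\le1\qquad\text{for every }l.\tag{4}
$$
Relabel so that $x_1$ has the smallest norm.

**(1) Indices with $a_i\rho_{i1}\le d/24$.** For $l=1$, their exponents in (4) are at least $-3a_i\rho_{i1}\ge-d/8$. Their total weight is thus at most $e^{d/8}\le S_d$.

**(2) Sorting the other indices.** Each remaining index satisfies $1\le|x_i|/|x_1|<24a_i/d$. Assign it to the class $(n,v)$, where the odd integer $n\ge1$ and the integer $v\ge0$ are determined by
$$
(n-1)^2\le a_i<(n+1)^2,\qquad2^v\le|x_i|/|x_1|<2^{v+1}.
$$
A nonempty class has $v+1\le2^v<96n^2/d$. So there are at most $96n^2/d$ nonempty classes for each $n$.

**(3) The weight of one class.** Let $I$ be a class with parameter $n$, and let $w(I)=\sum_{i\in I}w_i$. For $l\in I$, keep in (4) only the terms with $i\in I$ and $|x_i|\ge|x_l|$. These have $\rho_{il}\in[\frac12,1]$, so Lemma A.2 gives
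$$
\sum_{i\in I:\ |x_i|\ge|x_l|}w_i\max(P_n(c_{il}),0)\le C.
$$
Multiply by $w_l$ and sum over $l\in I$. Since $c_{il}=c_{li}$, we obtain
$$
\sum_{i,l\in I}w_iw_lP_n(c_{il})\le2C\,w(I).
$$
Expand $P_n$ in powers of $2c$. All coefficients are nonnegative, and the even power $(2c)^{n^2-1}$ has coefficient $1$. By Lemma A.1, the left side is at least $b_{n^2-1}w(I)^2$. Hence
$$
w(I)\le CS_d\,e^{-z_n^2/8},\qquad z_n:=\sqrt{3(n^2-1)}-\sqrt d.
$$

**(4) Summation.** We have $n^2/d\le2+z_n^2$ and $z_{n+2}-z_n\ge2\sqrt3$. Therefore
$$
\Psi(0)\le S_d+CS_d\sum_{n\text{ odd}}(2+z_n^2)\,e^{-z_n^2/8}\le CS_d.\qquad\square
$$

### A.2 Proof of Theorem 3.1

The set $\{\bar r>\lambda\}$ is the increasing union of the Borel sets
$$
E_L=\{x:\ |x|\le L,\ r_\varepsilon(x)>\lambda\text{ for some }\varepsilon\ge1/L\},\qquad L\in\mathbb N.
$$
Fix $L$ with $E_L\ne\emptyset$. Choose $x_1,\dots,x_N\in E_L$ such that every point of $E_L$ is within $1/(2L^2)$ of one of them. Choose $\varepsilon_i\ge1/L$ with $r_{\varepsilon_i}(x_i)>\lambda$.

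By Brouwer's fixed point theorem, there is $\eta\in[0,1]^N$ with
$$
\eta_l=\max\Big(0,\ 1-\sum_{i\ne l}\eta_iG_{\varepsilon_i}(x_i,x_l)\Big)\qquad\text{for all }l.
$$
The function $\Psi=\sum_i\eta_iG_{\varepsilon_i}(x_i,\cdot)$ then satisfies $\Psi(x_l)\ge1$ for all $l$, with equality when $\eta_l>0$. Theorem 3.2, applied to the terms of positive weight, gives $\Psi\le CS_d$ everywhere.

Each $\log G_{\varepsilon_i}(x_i,\cdot)$ is $2L^2$-Lipschitz on $\{|x|\le L\}$, so $\Psi\ge1/e$ on $E_L$. Consequently,
$$
\frac{q_0(E_L)}e\le\int\Psi\,\mathrm dq_0=\sum_i\eta_iG_{\varepsilon_i}q_0(x_i)\le\frac1\lambda\sum_i\eta_iG_{\varepsilon_i}q_1(x_i)=\frac1\lambda\int\Psi\,\mathrm dq_1\le\frac{CS_d}\lambda.
$$
Letting $L\to\infty$ proves (2).

For $q_0=\sigma$ and $q_1=\delta_0$, Proposition 4.1 gives $q_0(\bar r>\lambda)=1$ for all $\lambda<\frac38S_d$. Hence $C\ge\frac38$ is necessary. $\square$

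### A.3 Proof of Corollary 3.3

Let $\Lambda=CS_d\ge1$ be the constant in (2). Exchanging the two distributions gives $q_1(\sup_\varepsilon1/r_\varepsilon>t)\le\Lambda/t$. The negative part of $\log r_{\varepsilon(x)}(x)$ therefore has $q_1$-mean at most $\log\Lambda+1$. This proves the lower bound.

For the upper bound, assume $D<\infty$. Integrating (2) gives $\mathbb E_{q_0}\bar r^{\,\theta}\le\Lambda^\theta/(1-\theta)$ for $0<\theta<1$. The Donsker–Varadhan inequality $\mathbb E_{q_1}g\le D+\log\mathbb E_{q_0}e^g$, applied to $g=\theta\log\bar r$, yields
$$
\widehat D\le\frac D\theta+\log\Lambda+\frac1\theta\log\frac1{1-\theta}.
$$
Take $\theta=(1+D)/(2+D)$. $\square$

### A.4 Proof of Theorem 3.5

Write $\mu=q_0$ and $T_\varepsilon(x,y)=G_\varepsilon(x,y)/G_\varepsilon\mu(x)$. Let $T_\varepsilon f(x)=\int T_\varepsilon(x,y)f(y)\,\mathrm d\mu(y)$, so that $T_\varepsilon1=1$ and $T_\varepsilon r=r_\varepsilon$.

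We prove (3) for the jumps of $T_\varepsilon f$, with $\mathrm{Var}_\mu f$ in place of $\chi^2$, for every $f\in L^2(\mu)$. We may assume that $f$ is bounded. Indeed, truncations $f_n$ satisfy $T_\varepsilon f_n(x)\to T_\varepsilon f(x)$ for all $\varepsilon,x$. The jump count is lower semicontinuous under this convergence, so Fatou's lemma applies.

For $j\in\mathbb Z$, let $s_j=2^j$ and $I_j=[s_j,s_{j+1}]$. For a function $F$ on $I_j$, define the norm
$$
[F]_j=\sup_{I_j}|F|+\sup_{\varepsilon_0<\dots<\varepsilon_N\text{ in }I_j}\Big(\sum_i|F(\varepsilon_i)-F(\varepsilon_{i-1})|^2\Big)^{1/2}.
$$
If $F$ also depends on $x$, put $\|F\|_j^2=\int[F(\cdot,x)]_j^2\,\mathrm d\mu(x)$. When $j$ is fixed, we abbreviate $u=|x-y|/\sqrt{s_j}$.

**Lemma A.3.** *Let $F(\varepsilon,x)=\int T_\varepsilon(x,y)H(\varepsilon,x,y)\,\mathrm d\mu(y)$, where $[H(\cdot,x,y)]_j^2\le e^{u^2/(16d)}v(y)$ and $v\in L^1(\mu)$. Then*
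$$
\|F\|_j^2\le C\,d\,S_d\int v\,\mathrm d\mu.
$$

*Proof.* By scaling, take $j=0$. Let $T^*(x,y)=\sup_{\varepsilon\in[1,2]}T_\varepsilon(x,y)$. The function
$$
\frac1{T_\varepsilon(x,y)}=\int\exp\Big(\frac{|x-y|^2-|x-z|^2}{2\varepsilon}\Big)\mathrm d\mu(z)
$$
is convex in $1/\varepsilon$. So $T_\varepsilon(x,y)$ is unimodal in $\varepsilon$, and its total variation on $[1,2]$ is at most $2T^*(x,y)$.

Fix $x$ and an increasing sequence $(\varepsilon_i)$ in $[1,2]$, and let a subscript $i$ denote evaluation at $\varepsilon_i$. Since $\int T_i\,\mathrm d\mu(y)=1$, Cauchy–Schwarz gives $F_i^2\le\int T^*[H]_0^2\,\mathrm d\mu(y)$ and
$$
|F_i-F_{i-1}|^2\le4\int|T_i-T_{i-1}|\,[H]_0^2\,\mathrm d\mu(y)+2\int T^*|H_i-H_{i-1}|^2\,\mathrm d\mu(y).
$$
Summing over $i$ yields $[F(\cdot,x)]_0^2\le C\int T^*[H]_0^2\,\mathrm d\mu(y)$. By Fubini's theorem, it remains to show that
$$
\int T^*(x,y)\,e^{u^2/(16d)}\,\mathrm d\mu(x)\le C\,d\,S_d\qquad\text{for every }y.\tag{5}
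$$

Let $B=\{x:u^2\le40d\}$, where the weight in (5) is at most $e^{5/2}$. If $\mu(B)>0$, then on $B$ we have $G_\varepsilon\mu\ge e^{-80d}\mu(B)$, and hence $T^*\le e^{80d}/\mu(B)$. Theorem 3.1 with $q_1=\delta_y$ gives $\mu(T^*(\cdot,y)>t)\le CS_d/t$. Thus
$$
\int_BT^*\,\mathrm d\mu\le1+\int_{1/\mu(B)}^{e^{80d}/\mu(B)}\frac{CS_d}t\,\mathrm dt\le C\,d\,S_d.
$$

Outside $B$, the integrand of (5) is at most
$$
\frac{e^{-u^2/4+u^2/16}}{G_1\mu(x)}\le\frac{e^{-5d/2}\,e^{-u^2/8}}{G_1\mu(x)}.
$$
Tile $\mathbb R^d$ by unit cubes $Q$ with vertices in $y+\mathbb Z^d$. On each cube, $G_1\mu\ge e^{-d/2}\mu(Q)$. The integral outside $B$ is therefore at most
$$
e^{-2d}\sum_Q\sup_Qe^{-u^2/8}\le e^{-2d}\big(2+\sqrt{8\pi}\big)^d\le1.\qquad\square
$$

*Proof of Theorem 3.5.*

**(1) Martingale decomposition.** Let $X\sim\mu$ and $Y_s=X+W_s$. Put
$$
M_k=T_{s_k}f(Y_{s_k})=\mathbb E[f(X)\mid Y_s,\ s\ge s_k],\qquad\Delta_k=M_k-M_{k+1}.
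$$
As $k$ decreases, $M_k$ is a martingale. It converges to $f(X)$ in $L^2$, because $X=\lim_{s\to0}Y_s$. The $\Delta_k$ are orthogonal, so $e_k=(\mathbb E\Delta_k^2)^{1/2}$ satisfies $\sum_ke_k^2\le\mathrm{Var}_\mu f$.

Let $\mathbb E_y$ denote expectation for the Brownian motion $Y$ started at $y\in\mathbb R^d$. Define
$$
A_k(y)=\mathbb E_yM_k,\qquad g_k(y)=\mathbb E_y\Delta_k,\qquad v_k(y)=\mathbb E_y\Delta_k^2,
$$
so that $\int v_k\,\mathrm d\mu=e_k^2$. Let $\ell=\lceil\log_2(128d)\rceil$. For $\varepsilon\in I_j$, put $F_j(\varepsilon,x)=T_\varepsilon f(x)-A_{j+\ell}(x)$. Then
$$
F_j=\sum_{k<j-\ell}T_\varepsilon g_k+T_\varepsilon\Big(\sum_{j-\ell\le k<j+\ell}g_k\Big)+\sum_{k\ge j+\ell}(T_\varepsilon g_k-g_k).\tag{6}
$$
Both series converge pointwise. For the first, $A_k\to f$ in $L^2(\mu)$ as $k\to-\infty$, and $T_\varepsilon(x,\cdot)$ is bounded. For the last, $A_k(y)-A_k(x)\to0$ boundedly as $k\to\infty$, because $f$ is bounded and the total variation distance between $\mathcal N(x,s_kI)$ and $\mathcal N(y,s_kI)$ tends to zero.

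**(2) Middle scales.** By Jensen's inequality, orthogonality and Lemma A.3, the middle term of (6) has squared norm at most
$$
C\,d\,S_d\sum_{j-\ell\le k<j+\ell}e_k^2.
$$

**(3) Coarse scales.** Let $k\ge j+\ell$ and $\tau=2^{j-k}\le1/(128d)$. The variable $\Delta_k$ is a function of $Y_{s_k}$ and an independent Brownian increment. The $\chi^2$-divergence of $\mathcal N(x,s_kI)$ from $\mathcal N(y,s_kI)$ is $e^{\tau u^2}-1$. Cauchy–Schwarz and convexity of the exponential give
$$
|g_k(y)-g_k(x)|^2\le(e^{\tau u^2}-1)\,v_k(y)\le16d\tau\,e^{u^2/(16d)}v_k(y).
$$
Lemma A.3 with $H=g_k(y)-g_k(x)$ yields
$$
\|T_\varepsilon g_k-g_k\|_j^2\le C\,d\,S_d\cdot d\,2^{-|k-j|}e_k^2.
$$

**(4) Fine scales.** Let $k<j-\ell$, $s=s_{k+1}$ and $\tau=s/s_j\le1/(128d)$. Since $\mathbb E[\Delta_k\mid Y_s]=0$, we have $\mathbb E[G_\varepsilon(x,Y_s)\Delta_k]=0$. When $Y$ starts at $y$,
$$
G_\varepsilon(x,Y_s)=G_\varepsilon(x,y)\,e^{\xi/\varepsilon},\qquad\xi=(x-y)\cdot W_s-\tfrac12|W_s|^2.
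$$
So $T_\varepsilon g_k$ has the form in Lemma A.3, with $H=\mathbb E_y[(1-e^{\xi/\varepsilon})\Delta_k]$.

The function $\varepsilon\mapsto1-e^{\xi/\varepsilon}$ has constant sign and nonincreasing absolute value. Its norm $[\,\cdot\,]_j$ is thus at most $2|1-e^\zeta|$, where $\zeta=\xi/s_j$. Hence
$$
[H]_j^2\le4\,\mathbb E(1-e^\zeta)^2\;v_k(y).
$$
In law, $\zeta=\sqrt\tau\,uZ_1-\tau|Z|^2/2$, with $Z$ standard Gaussian in $\mathbb R^d$. Using $|1-e^\zeta|\le|\zeta|(1+e^{\sqrt\tau uZ_1})$ and Cauchy–Schwarz,
$$
\mathbb E(1-e^\zeta)^2\le C(\tau u^2+\tau^2d^2)\,e^{4\tau u^2}\le C\,d\tau\,e^{u^2/(16d)}.
$$
The last step uses $4\tau\le1/(32d)$ and $u^2\le32d\,e^{u^2/(32d)}$. Lemma A.3 now gives
$$
\|T_\varepsilon g_k\|_j^2\le C\,d\,S_d\cdot d\,2^{-|k-j|}e_k^2.
$$

**(5) Summing over scales.** By (6) and the triangle inequality,
$$
\|F_j\|_j\le C\sqrt{dS_d}\,\bigg[\Big(\sum_{j-\ell\le k<j+\ell}e_k^2\Big)^{1/2}+\sum_{|k-j|\ge\ell}\sqrt d\,2^{-|k-j|/2}e_k\bigg].
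$$
Since $\sum_{|i|\ge\ell}\sqrt d\,2^{-|i|/2}\le C$, Young's convolution inequality gives
$$
\sum_j\|F_j\|_j^2\le C\,\ell\,d\,S_d\,\mathrm{Var}_\mu f.\tag{7}
$$

**(6) Counting jumps.** Fix an integer $K$, and run $M_k$ from $k=K$ down to $k=-K$. Let $M'$ start at $M_K$. Reset it to $M_k$ whenever its previous value differs from $M_k$ by more than $\lambda/4$, and keep it constant otherwise. Then $|M_k-M_k'|\le\lambda/4$.

Every nonzero increment of $M'$ exceeds $\lambda/4$ in absolute value. By optional stopping, the expected sum of the squared increments is at most $\mathrm{Var}_\mu f$. So the expected total variation of $M'$ is at most $4\,\mathrm{Var}_\mu f/\lambda$. Put $A_k'(x)=\mathbb E_xM_k'$, and let $V(x)$ be the total variation of this sequence. By Jensen's inequality,
$$
|A_k-A_k'|\le\frac\lambda4,\qquad\int V\,\mathrm d\mu\le\frac4\lambda\,\mathrm{Var}_\mu f.
$$

Define $F=F_j$ on $[s_j,s_{j+1})$. Along any increasing sequence of levels, the squared increments of $F(\cdot,x)$ sum to at most $4\sum_j[F_j(\cdot,x)]_j^2$, because each interval is entered and left at most once.

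Consider only levels in intervals with $|j+\ell|\le K$. Since $T_\varepsilon f=A_{j+\ell}+F$, a jump of $T_\varepsilon f(x)$ larger than $\lambda$ forces an increment larger than $\lambda/4$ of either $A'$ or $F$. The number of such jumps is therefore at most
$$
\frac4\lambda V(x)+\frac{64}{\lambda^2}\sum_j[F_j(\cdot,x)]_j^2.
$$
Integrating, applying (7), and letting $K\to\infty$ proves (3). $\square$

### A.5 Proof of Corollary 3.6

Let $\mu=(q_0+q_1)/2$. Then $\mathrm dq_1/\mathrm d\mu\in[0,2]$, so $\chi^2(q_1\|\mu)\le1$. The dequantified ratio of $q_1$ to $\mu$ is $2r_\varepsilon/(1+r_\varepsilon)$, and every reversal changes it by more than $2/3$. Apply Theorem 3.5 with $\mu$ in place of $q_0$ and $\lambda=2/3$. $\square$

### A.6 Proof of Proposition 4.1

For $d\le3$, we have $\sigma=\delta_0$ and $S_d\le8/3$. Now let $d\ge4$. The density of $U_1$ is $\omega_d(1-t^2)^{(d-3)/2}$, where
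$$
\omega_d=\frac{\Gamma(\frac d2)}{\sqrt\pi\,\Gamma(\frac{d-1}2)}\le\sqrt{\frac{d-1}{2\pi}}.
$$
For $|x|=R$,
$$
\frac{G_1\sigma(x)}{G_1(x,0)}=\mathbb Ee^{R^2(U_1-1/2)}=\omega_d\int_{-1}^1e^{(d-3)g(t)}\,\mathrm dt,\qquad g(t)=\tfrac23(t-\tfrac12)+\tfrac12\log(1-t^2).
$$
Since $g'(\frac12)=0$ and $g''\le-1$, we have $g(t)\le\frac12\log\frac34-\frac12(t-\frac12)^2$. The ratio is therefore at most
$$
\sqrt{\frac{d-1}{d-3}}\,\Big(\frac34\Big)^{(d-3)/2}\le\frac{\sqrt3\,(4/3)^{3/2}}{S_d}=\frac8{3S_d}.\qquad\square
$$

### A.7 Proof of Proposition 4.2

For the first claim, take $q_0=\delta_0$ and $q_1=\sigma$, and apply Proposition 4.1. For the second, let $d\ge4$ and
$$
q_0=(1-S_d^{-1})\sigma+S_d^{-1}\delta_0,\qquad q_1=(1-d^{-2})\sigma+d^{-2}\delta_0.
$$
Then $D\le\kappa/d-\log(1-S_d^{-1})\to0$. On the sphere, Proposition 4.1 gives $r_1\ge3S_d/(11d^2)$. At the origin, $r_1\ge d^{-2}$. Averaging $\log r_1$ under $q_1$ gives $\widehat D\ge\kappa d-2\log d-C$. $\square$

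### A.8 Proof of Theorem 4.3

If $S_d\le60$, take $q_0=q_1=\delta_0$. Otherwise $d\ge4$ and $R>0$. By Proposition 4.1 and uniform continuity of $G_1$, there is a finitely supported probability measure $\sigma'$ on the sphere of radius $R$ such that
$$
\vartheta(x):=\frac{G_1\sigma'(x)}{G_1(x,0)}\le\frac3{S_d}\qquad\text{for all }|x|=R.
$$

**(1) Construction.** Let $n=2\lfloor S_d/40\rfloor$ and $p=4/S_d$, and let $h>0$ be small. For $1\le l\le n+1$, let $\mu_l$ be the law of $\sum_{i=1}^nh^i\xi_i$, where $\xi_1,\dots,\xi_{l-1}$ are independent with law $\sigma'$ and $\xi_i=0$ for $i\ge l$. For small $h$, distinct sequences $(\xi_i)$ give distinct points, so the $\mu_l$ have disjoint finite supports.

Put $q_0=\sum_l\alpha_l\mu_l$ and $q_1=\sum_l\beta_l\mu_l$, where
$$
(\alpha_l,\beta_l)=\begin{cases}(p,\,4p)&l\le n\text{ odd},\\(4p,\,p)&l\le n\text{ even},\end{cases}\qquad\alpha_{n+1}=\beta_{n+1}=1-\tfrac52np\ge\tfrac12.
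$$
These are probability measures with $\frac14\le r\le4$, and $r=1$ on the support of $\mu_{n+1}$.

**(2) The ratio at the $j$-th scale.** Fix $x=\sum_ih^i\xi_i$ in that support, fix $1\le j\le n$, and take $\varepsilon=h^{2j}$. Let $y=\sum_ih^i\xi_i'$ be any support point. As $h\to0$, the kernel $G_\varepsilon(x,y)$ tends to $G_1(\xi_j,\xi_j')$ if $\xi_i'=\xi_i$ for all $i<j$, and to zero otherwise. With $\pi=\prod_{i<j}\sigma'(\{\xi_i\})>0$, this gives
$$
G_\varepsilon\mu_l(x)\longrightarrow\begin{cases}0&l<j,\\\pi\,G_1(\xi_j,0)&l=j,\\\pi\,G_1\sigma'(\xi_j)&l>j.\end{cases}
$$
Hence
$$
r_{h^{2j}}(x)\longrightarrow\frac{\beta_j+\vartheta(\xi_j)\sum_{l>j}\beta_l}{\alpha_j+\vartheta(\xi_j)\sum_{l>j}\alpha_l}.
$$
Since $\vartheta\le3p/4$, the limit is at least $16/7>2$ for odd $j$, and at most $7/16<1/2$ for even $j$.

**(3) Choice of $h$.** There are finitely many sequences $(\xi_i)$ and indices $j$, so one sufficiently small $h$ makes all these strict inequalities hold. Every point in the support of $\mu_{n+1}$ then has $\mathrm{Rev}(x)\ge n-1\ge S_d/20-3$. $\square$
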